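# The price of decentralization at a critical point of network dynamic optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan, Kanoria and Zhang showed that in a dynamic decision network with weak interactions, nodes that look a distance $O(\log(1/\epsilon))$ lose at most $\epsilon$ per decision against a central planner. We ask what radius is needed at other interaction strengths. We answer this up to constant factors, at every strength, for a line of nodes that move in turn, receive independent logistic rewards, and pay $c$ for each switch and each disagreement with a neighbor. The radius is $\Theta(\log(1/\epsilon))$ for every $c>0$ except $c^*=\log(1+\sqrt2)$, where it is $\Theta(\epsilon^{-1/2})$. The lower bounds hold for all local algorithms, whatever their computing power. The upper bounds come from an algorithm that lets overlapping windows propose decisions and takes the larger proposal. Its guarantee needs only complementary interactions, and it also holds when nodes move simultaneously.

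## 1. Introduction

In the dynamic decision networks of Gan, Kanoria and Zhang [9], each node repeatedly chooses an action under random rewards that are revealed over time. Its payoff also depends on its previous action and on the actions of its neighbors. An algorithm is *$L$-local* if each node acts on information from within distance $L$.

Two behaviors appear in [9]. Under weak interactions, the loss from acting locally is exponentially small in $L$. On expanders with stronger interactions, symmetric local algorithms suffer a loss that does not vanish. On a line, the second behavior is impossible, because cutting the line into segments loses only $O(1/L)$. This leaves a wide gap between $e^{-\Omega(L)}$ and $1/L$, and leads to our question:

*As interactions strengthen, does the best local algorithm ever have a polynomial loss? If so, at which strengths, and with what exponent?*

**Contribution.** We answer this for the agreement payoffs used in the experiments of [9], placed on a line, with logistic rewards and nodes moving in turn. The best possible loss is $\Theta(L^{-2})$ at exactly one interaction strength and $e^{-\Theta(L)}$ at all others (Theorem 3). Decentralization is therefore hardest at an intermediate strength. Above that strength, distant optimal decisions are strongly correlated, yet a logarithmic radius suffices again.

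The proof has two parts. The first bounds the loss of a local algorithm by a finite-size correction to the *optimal value*, without using correlation decay. For simultaneous moves and any reward distribution, this already improves the $O(1/L)$ bound (Theorem 4). The second part identifies a conditional independence that every $L$-local algorithm satisfies. At the critical strength, the optimal policy violates it by a constant amount in every space-time box whose side is a large multiple of $L$.

**Related work.** To our knowledge, no matching polynomial bounds on the locality radius were known for dynamic decision networks. The link between logistic rewards and Gibbs measures is classical, and we use several published theorems on the planar Ising model. Appendix A discusses these sources and the closest results.

**Notation and terminology.** A *cell* is a pair $(v,t)$ of a node and a period. Cells form a rectangle in $\mathbb Z^2$, with one row per period. We write $x|_S$ for the vector $x$ with its entries outside $S$ set to $0$, and $\vee,\wedge$ for coordinatewise maximum and minimum. Relative entropy is $\mathrm{KL}$, and total variation distance is $\|\cdot\|$. The positive constants $a,C$ may depend on $c$ and may change from line to line.

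## 2. Model

The graph is the path on $[n]=\{1,\dots,n\}$, and the actions are $0$ and $1$. As in [9], at step $s$ the planner observes reward functions $\phi_s$ and moves from the decision vector $x$ to a new vector $y$. It earns
$$f_s(y;x)=\sum_v\phi_s^v(y^v)+\sum_v\phi^v_{s-1,s}(x^v,y^v)+\sum_{v<n}\phi_s^{v,v+1}(y^v,y^{v+1}).$$
The reward functions are integrable and independent across steps. We allow a step to freeze a prescribed set of nodes, which amounts to a prohibitive temporal interaction. After subtracting constants, each reward function vanishes when its arguments are all $0$. We write $\mathcal R(\mathrm{Alg})$ for the expected total payoff of an algorithm, and $\mathcal R^*$ for the optimum over adapted policies.

The **agreement network** starts from $x_0=0$ and has total payoff
$$\sum_{t=1}^T\sum_{v=1}^n\xi_t^vx_t^v-cN(x),\qquad N(x)=\sum_{t=1}^T\Big(\sum_{v}\mathbb I\{x_t^v\ne x_{t-1}^v\}+\sum_{v<n}\mathbb I\{x_t^v\ne x_t^{v+1}\}\Big).$$
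Here $c>0$ and the $\xi_t^v$ are i.i.d. We consider two timings.

- **Simultaneous moves.** Each period is one step, in which all of $\xi_t$ is revealed.
- **Staggered moves.** Each period has $n$ steps. In step $v$, the reward $\xi_t^v$ is revealed and node $v$ chooses $x_t^v$ while the other nodes are frozen. Its switching cost and the cost of the edge to $v-1$ are charged in that step.

Under either timing there are $nT$ decisions, and we measure loss per decision.

## 3. Main Results and Algorithms

**Assumption 1.** *Every temporal and spatial interaction function $\phi$ is supermodular: $\phi(0,0)+\phi(1,1)\ge\phi(0,1)+\phi(1,0)$.*

The agreement network satisfies this assumption for every $c$.

### 3.1. Main theorems

**Definition 1.** *An algorithm is $L$-local if the decision of node $v$ at each step is a function of the previous decision vector and the current reward functions, both restricted to distance $L$ from $v$. It may also use randomness independent of the rewards.*

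This is the notion of [9], with the randomness playing the role of simulated futures. We let nodes share the randomness, and we let the decision rules depend arbitrarily on the node, the step and the model. Under staggered moves, $x_t^v$ may depend on
$$\xi_t^v,\qquad x_t^{v-L},\dots,x_t^{v-1},\qquad x_{t-1}^v,\dots,x_{t-1}^{v+L}. \tag{1}$$

**Definition 2.** *The price of decentralization is*
$$\ell(L)=\limsup_{n\to\infty}\ \limsup_{T\to\infty}\ \inf_{L\text{-local Alg}}\frac{\mathcal R^*-\mathcal R(\mathrm{Alg})}{nT}.$$

**Theorem 3.** *Consider the agreement network with staggered moves and logistic rewards, $\mathbb P(\xi\le u)=1/(1+e^{-u})$. Let $c^*=\log(1+\sqrt2)$ and $L\ge1$.*

*(a) If $c=c^*$, then*
$$\frac{a}{L^2}\le\ell(L)\le\frac{\pi/24+o(1)}{L^2}.$$

*(b) If $c\ne c^*$, then $e^{-CL}\le\ell(L)\le Ce^{-aL}$.*

*Both lower bounds hold for the loss per decision in every finite network with $n,T\ge CL$.*

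Thus the smallest radius achieving loss $\epsilon$ is $\Theta(\epsilon^{-1/2})$ at $c^*$ and $\Theta(\log(1/\epsilon))$ elsewhere.

**Theorem 4.** *In the agreement network with either timing, any integrable reward distribution and any $c$, we have $\sum_L\ell(L)<\infty$. In particular, $\ell(L)=o(1/L)$.*

### 3.2. Local Algorithm

For $S\subseteq[n]$, let $V_s^S(x)$ be the optimal expected payoff after step $s$, starting from $x|_S$, when all nodes outside $S$ are held at $0$. Given the previous vector $x$ and the rewards of step $s$, put
$$Q^S(y)=f_s(y|_S;x|_S)+V_s^S(y).$$
Then $V_{s-1}^S(x)=\mathbb E\max_yQ^S(y)$. All maxima are over vectors that respect the frozen nodes in $S$.

Fix $2\le m\le n$ and let $k=\lfloor n/m\rfloor$. The *separators* $m,2m,\dots,km$ split the other nodes into *blocks*
$$B_j=\{v\in[n]:jm<v<(j+1)m\},\qquad 0\le j\le k.$$
The *windows* are $W_j=B_{j-1}\cup\{jm\}\cup B_j$, for $1\le j\le k$.

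> **Algorithm 1** (one step).
> **Input:** the previous decision vector $x$ and the current reward functions.
> 1. Each window $W_j$ computes a maximizer $y_j$ of $Q^{W_j}$, supported on $W_j$, with a fixed tie-breaking rule.
> 2. Output $y=y_1\vee\dots\vee y_k$.

Each node needs only the one or two windows containing it, so the algorithm is $2m$-local.

## 4. Concluding Remarks

On a line, a logarithmic radius can suffice at strong interactions and still fail at an intermediate strength. In our example it fails at a single point, where the radius must grow as $\epsilon^{-1/2}$.

Our lower bounds use staggered moves and logistic rewards. For simultaneous moves we prove only upper bounds, and we do not know whether a critical strength exists. We also have not determined the leading constant in Theorem 3(a).

## Appendix A. Related Literature

**Decentralized optimization.** The cost of local information on a static chain was studied in [16]. Exponential guarantees under weak interactions appear in [8] for static networks and in [9] for dynamic ones. For strongly convex costs, [14] gives exponential upper and lower bounds. For networked Markov decision processes, [21] gives a polynomial upper bound on the radius. The $O(1/L)$ cutting bound is the idea behind Baker's technique [1].

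**Local sampling.** Logarithmic lower bounds for distributed sampling are proved in [7]. The behavior of generative models near the Ising critical point is examined in [18, 20].

**Sources of techniques.** Lemma 6 is the standard logit identity [17, 11]. Taking maxima and minima of policies is standard in supermodular optimization [19], and adding windows while subtracting overlaps goes back to Kikuchi [12]. Lemma 7 is an inequality of the type studied in [2]. The conditional independence we use is the directed Markov property [13]. The constant $\pi/24$ derives from the Ising finite-size amplitude $\pi/48$ [3].

## Appendix B. Proof Outline of Theorems 3 and 4

We state the intermediate results and deduce the theorems from them. Their proofs are in Appendix C.

### B.1. Bounding the Loss of Algorithm 1

**Proposition 5.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathcal R(\mathrm{Alg})\ge\sum_{j=1}^kV_0^{W_j}(x_0)-\sum_{j=1}^{k-1}V_0^{B_j}(x_0).$$

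**Proof of Theorem 4.** Let $\lambda(m)$ be the optimal long-run payoff per period of $m-1$ consecutive nodes whose two outer neighbors are held at $0$. This limit exists because the value is additive in the horizon up to an error of at most $cm$.

Releasing a separator gains between $0$ and $\mathbb E\xi_++2c$ per period, so $\lambda$ is additive in $m$ up to a bounded error. Hence $\bar\lambda=\lim\lambda(m)/m$ exists and $\Delta(m)=\lambda(m)-\bar\lambda m$ is bounded. The optimal payoff per decision tends to $\bar\lambda$, and Proposition 5 gives
$$\ell(2m)\le\bar\lambda-\frac{\lambda(2m)-\lambda(m)}m=\frac{\Delta(m)-\Delta(2m)}m. \tag{2}$$
Multiplying by $m$ and summing over powers of two gives $\sum_{i\ge1}2^i\ell(2^{i+1})\le2\sup|\Delta|$. Since $\ell$ is nonincreasing, both claims follow. ∎

From now on, moves are staggered and rewards are logistic. Define $\mu(x)=e^{-cN(x)}/Z$. In the spins $\sigma=1-2x$, this is the Ising model with coupling $c/2$, which is critical at $c=c^*$.

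**Lemma 6.** *We have $\mathcal R^*=\log Z$. If the decisions of an adapted algorithm have law $P$, then $\mathcal R^*-\mathcal R(\mathrm{Alg})\ge\mathrm{KL}(P\|\mu)$.*

The proof of Lemma 6 also shows that $\lambda(m)$ is the growth rate of the partition function of an Ising strip with plus spins on both sides. This strip is dual to a free strip with $m$ columns, which is exactly solved ([15, Ch. VI]; see also [6]). The solution is $\Delta(m)=b+I(m)$, where $b$ does not depend on $m$ and
$$I(m)=\frac1{2\pi}\int_0^\pi\log\big(1+\tan^2(\delta/2)\,e^{-2m\gamma}\big)\,d\theta.$$
Here $\gamma(\theta)\ge0$ and $\delta(\theta)$ are determined by
$$\cosh\gamma=\sinh c+\frac1{\sinh c}-\cos\theta,$$
$$\sinh\gamma\cos\delta=\cosh c-\coth c\,\cos\theta,\qquad\sinh\gamma\sin\delta=\frac{\sin\theta}{\sinh c}.$$

**Proof of the upper bounds in Theorem 3.** If $c\ne c^*$, then $\sinh c\ne1$, so $\gamma\ge\gamma(0)>0$. Also $\tan^2(\delta/2)\le4/\sin^2\delta\le C/\sin^2\theta$. The inequality $\log(1+u)\le4u^{1/4}$ now gives $0\le I(m)\le Ce^{-m\gamma(0)/2}$.

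If $c=c^*$, then $\cos\delta\ge0$ and $\sinh(\gamma/2)=\sin(\theta/2)$. Thus $\tan^2(\delta/2)\le1$ and $\gamma\ge\theta/2$. As $\theta\to0$, both $\tan^2(\delta/2)$ and $\gamma/\theta$ tend to $1$. By dominated convergence,
$$mI(m)\to\frac1{2\pi}\int_0^\infty\log(1+e^{-2u})\,du=\frac\pi{48}.$$
In both cases, apply (2) with $m=\lfloor L/2\rfloor$. ∎

### B.2. Bounding the Loss of Every Local Algorithm

By conditioning on its auxiliary randomness, we may take an $L$-local algorithm to be deterministic. Order the cells by when they are decided. Each reward is seen only at its own step, so the law of the decisions has the form
$$P(x)=\prod_i\pi_i(x_i\mid x_{<i}), \tag{3}$$
where $\pi_i$ depends on $x_{<i}$ only through the decisions listed in (1). By Lemma 6, it suffices to bound $\mathrm{KL}(P\|\mu)$ from below for such laws.

We use the Edwards–Sokal coupling [10]. Given the spins, it opens each edge with equal endpoints independently with probability $1-e^{-c}$. Given the open edges, the clusters containing no pinned spin have independent uniform signs.

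**Lemma 7.** *In a finite Ising model with coupling $c/2$, pin a set of spins to arbitrary values. For unpinned cells $i$ and $j$,*
$$\mathrm{Cov}(\sigma_i,\sigma_j)\ge\mathbb P(i\text{ and }j\text{ lie in one open cluster that contains no pinned spin}).$$

For a box $\Lambda$, let $\mu_\Lambda^\tau$ be the Ising measure in $\Lambda$ with boundary spins $\tau$.

**Proposition 8.** *Let $c=c^*$. There are constants $C_0,\eta_0>0$ with the following property. Let $\Lambda$ be a square of radius $R=C_0L$ lying, with its boundary, inside $[n]\times[T]$. If $P$ has the form (3) and $\nu$ is any mixture of the measures $\mu_\Lambda^\tau$, then $\|P_\Lambda-\nu\|\ge\eta_0$.*

**Proposition 9.** *For any $c>0$, if $n\ge4L+2$, $T\ge2$ and $P$ has the form (3), then $\mathrm{KL}(P\|\mu)\ge e^{-CL}nT$.*

**Proof of the lower bounds in Theorem 3.** Part (b) follows from Proposition 9.

For part (a), place at least $anT/L^2$ disjoint, nonadjacent squares as in Proposition 8. Given the spins outside these squares, $\mu$ is a product of measures $\mu_\Lambda^\tau$. Relative entropy with respect to a product measure is superadditive. Together with the chain rule and joint convexity, this gives
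$$\mathrm{KL}(P\|\mu)\ge\sum_\Lambda\mathrm{KL}\big(P_\Lambda\,\big\|\,\mathbb E_{\tau\sim P}\,\mu_\Lambda^\tau\big).$$
By Pinsker's inequality, each term is at least $2\eta_0^2$. ∎

## Appendix C. Proof details

### C.1. Proof of Proposition 5

Let $z$ and $z'$ be supported on $S$ and $S'$, respectively. Then
$$V_s^{S\cup S'}(z\vee z')+V_s^{S\cap S'}(z\wedge z')\ge V_s^S(z)+V_s^{S'}(z'). \tag{4}$$
To see this, run optimal policies for the two problems on the right, using the same rewards. The maximum and minimum of their trajectories are adapted and feasible for the problems on the left. By Assumption 1, their total payoff is at least as large.

Define
$$\widetilde V_s=\sum_{j=1}^kV_s^{W_j}-\sum_{j=1}^{k-1}V_s^{B_j}.$$
Fix a step $s$, the previous vector $x$ and the current rewards. Put $D_j=Q^{W_j}-Q^{B_{j-1}}-Q^{B_j}$. With $w=jm$, the immediate-reward part of $D_j(y)$ is
$$\phi_s^w(y^w)+\phi_{s-1,s}^w(x^w,y^w)+\sum_{u\text{ adjacent to }w}\big[\phi_s^{w,u}(y^w,y^u)-\phi_s^{w,u}(0,y^u)\big]. \tag{5}$$
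These are exactly the terms that the blocks omit. Therefore
$$f_s(y;x)+\widetilde V_s(y)=\sum_{j=0}^kQ^{B_j}(y)+\sum_{j=1}^kD_j(y). \tag{6}$$

Now let $y$ be the output of the algorithm. We bound the two sums in (6) separately.

*The second sum.* We have $y\ge y_j$, with equality at $jm$, and we claim that $D_j(y)\ge D_j(y_j)$. For the part (5), this follows from Assumption 1. For the value part, apply (4) with $S=W_j$, $z=y_j$, $S'=B_{j-1}\cup B_j$ and $z'=y|_{S'}$. Here $V_s^{S'}=V_s^{B_{j-1}}+V_s^{B_j}$, because the two blocks do not interact.

*The first sum.* By (4) and Assumption 1, each $Q^{B_j}$ is supermodular. For $1\le j<k$ we have $y=y_j\vee y_{j+1}$ on $B_j$, so
$$Q^{B_j}(y)\ge Q^{B_j}(y_j)+Q^{B_j}(y_{j+1})-\max Q^{B_j}.$$
On the end blocks, $y=y_1$ on $B_0$ and $y=y_k$ on $B_k$.

When these bounds are inserted in (6), the block values at the proposals $y_j$ cancel. What remains is
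$$f_s(y;x)+\widetilde V_s(y)\ge\sum_{j=1}^k\max Q^{W_j}-\sum_{j=1}^{k-1}\max Q^{B_j}.$$
Given $x$, the right side has expectation $\widetilde V_{s-1}(x)$. Sum over the steps and use that $\widetilde V$ vanishes at the end of the horizon. ∎

### C.2. Proof of Lemma 6

A logistic variable satisfies $\mathbb E(\xi+u)_+=\log(1+e^u)$. Let $p$ be the probability that $x_i=1$ given $x_{<i}$. The reward $\xi_i$ is independent of $x_{<i}$, and $\xi_ix_i\le(\xi_i+u)_+-ux_i$ for every $u$. Hence
$$\mathbb E[\xi_ix_i\mid x_{<i}]\le\inf_u\{\log(1+e^u)-up\}=-p\log p-(1-p)\log(1-p).$$
Equality holds for threshold rules $x_i=\mathbb I\{\xi_i+u>0\}$. Summing over cells and writing $H$ for entropy,
$$\mathcal R(\mathrm{Alg})\le H(P)-c\,\mathbb E_PN=\log Z-\mathrm{KL}(P\|\mu).$$
Taking each $u$ to be the conditional log-odds under $\mu$ gives $P=\mu$ and attains $\log Z$. ∎

### C.3. Proof of Lemma 7

Let $s_i$ be the sign of the cluster of $i$ if that cluster contains a pinned spin, and $0$ otherwise. Conditioning on the open edges shows that $\mathrm{Cov}(\sigma_i,\sigma_j)$ equals the stated probability plus $\mathrm{Cov}(s_i,s_j)$.

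Generate the open edges from two independent families of Bernoulli marks. Use marks $\omega^+$ for edges with two plus endpoints, and marks $\omega^-$ for edges with two minus endpoints. Then $s_i$ and $s_j$ are increasing functions of $(\sigma,\omega^+,-\omega^-)$. This family is positively associated, by the FKG inequality for $\sigma$ and independence. Hence $\mathrm{Cov}(s_i,s_j)\ge0$. ∎

### C.4. Proof of Proposition 8

Besides the standard monotonicity properties in [10], we use three published results.

- **(I1)** At $c^*$, fix an aspect ratio. The probability that a rectangle has an open crossing in the long direction is bounded below, uniformly in its size and in the random-cluster boundary condition. The same holds for dual crossings [5].
- **(I2)** At $c^*$, the expected spin at the center of a square of radius $r$ with plus boundary is $\Theta(r^{-1/8})$. It equals the probability, under the wired measure, that the center is connected to the boundary [5].
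- **(I3)** Changing the boundary from all minus to all plus changes an expected spin, in the presence of arbitrary pinned spins, by at most as much as it does with no pinned spins [4, Theorem 1.1].

**Step 1: a conditional independence under $P$.** Translate coordinates so that $\Lambda=[-R,R]^2$, with $C_0\ge30$. Define
$$A=[-4L,4L]\times[-6L,0],\qquad M=\big([-6L,6L]\times[-7L,0]\big)\setminus A,$$
$$A_0=[-L,L]\times[-3L,-L],\qquad A_1=[9L,11L]\times[-3L,-L].$$
The set $M$ is a cup that opens toward the future. The square $A_0$ lies inside the cup and $A_1$ lies outside it. Put
$$X=L^{-15/8}\sum_{i\in A_0}\sigma_i,\qquad Y=L^{-15/8}\sum_{j\in A_1}\sigma_j.$$

The marginal of $P$ on the rows $t\le0$ is the product of the factors in (3) belonging to those rows. Each factor involves at most $2L+1$ consecutive columns and two consecutive rows. So a factor that involves $A$ involves only $A\cup M$. Consequently, under $P$, the spins in $A_0$ and $A_1$ are independent given $\sigma_M$.

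**Step 2: a connection over the rim of the cup.** We claim that for every $\tau$, every $i\in A_0$ and every $j\in A_1$,
$$\mathbb E_{\mu_\Lambda^\tau}\mathrm{Cov}(\sigma_i,\sigma_j\mid\sigma_M)\ge aL^{-1/4}, \tag{7}$$
with $a$ independent of $C_0$.

Consider the arch
$$U=\big(([-L,L]\cup[9L,11L])\times[-3L,5L]\big)\cup\big([-L,11L]\times[3L,5L]\big).$$
It contains $A_0$ and $A_1$. Let $U'$ and $U''$ be its $\ell^\infty$-neighborhoods of radii $L$ and $2L$. The set $U''$ avoids $M$ and the boundary of $\Lambda$.

Apply Lemma 7 with $M$ and the boundary pinned, and average over $\sigma_M$. The left side of (7) is then at least the probability that $i$ and $j$ lie in one open cluster contained in $U''$. After averaging, this probability is computed with only the boundary $\tau$ pinned.

In that case, the open edges follow the wired random-cluster measure, conditioned on no open path joining opposite boundary spins. The conditioning event is decreasing. Let $E$ be the event that no open path runs from $U'$ to the complement of $U''$. This event is also decreasing, and it is implied by dual crossings of a bounded number of rectangles of bounded aspect ratio in $U''\setminus U'$. By (I1) and FKG, it has probability at least $a$.

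Now condition on the states of all edges not contained in $U'$, and suppose that $E$ holds. Compatibility with $\tau$ then places no constraint on the edges inside $U'$. Their law therefore dominates the free random-cluster measure on $U'$.

Under this free measure, (I1) gives probability at least $a$ for an open circuit around $i$ at distance between $L/2$ and $L$. Given the outermost such circuit, $i$ is connected to it with probability at least $aL^{-1/8}$, by (I2). The same holds for $j$. A bounded chain of rectangle crossings inside $U'$ joins any two such circuits. By FKG, $i$ and $j$ are connected with probability at least $aL^{-1/4}$. For bounded $L$, one can instead open a fixed path. This proves (7).

**Step 3: mixing boundary conditions.** Sample $\tau$ and then the spins, so that the spins have law $\nu$. The law of total covariance gives
$$\mathbb E\,\mathrm{Cov}(X,Y\mid\sigma_M)=\mathbb E\,\mathrm{Cov}(X,Y\mid\sigma_M,\tau)+\mathbb E\,\mathrm{Cov}\big(\mathbb E[X\mid\sigma_M,\tau],\mathbb E[Y\mid\sigma_M,\tau]\,\big|\,\sigma_M\big).$$
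By (7), the first term on the right is at least a constant $a_0>0$ that does not depend on $C_0$.

For the second term, fix $\sigma_M$. By monotonicity, (I3) and (I2), varying $\tau$ changes $\mathbb E[\sigma_i\mid\sigma_M,\tau]$ by at most $CR^{-1/8}$ for $i\in A_0\cup A_1$. Hence this term has absolute value at most $C(L/R)^{1/4}$. Choosing $C_0$ large gives
$$\mathbb E_\nu\mathrm{Cov}(X,Y\mid\sigma_M)\ge a_0/2. \tag{8}$$

**Step 4: fourth moments.** For cells $i_1,\dots,i_4\in A_0$, let $d_r$ be the $\ell^\infty$-distance from $i_r$ to the nearest of the other three. Around each $i_r$ with $d_r\ge8$, place a square of radius $\lfloor d_r/4\rfloor$. These squares are nonadjacent, so they are independent given the spins outside them. By monotonicity and (I2),
$$\Big|\mathbb E_\nu\prod_{r=1}^4\sigma_{i_r}\Big|\le C\prod_r(1+d_r)^{-1/8}\le C\sum_{r<r'}(1+|i_r-i_{r'}|_\infty)^{-1/2}.$$
Summing over the four cells gives $O(L^{15/2})$. Thus $\mathbb E_\nu X^4\le C$, and likewise $\mathbb E_\nu Y^4\le C$.

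**Step 5: comparison.** Restrict $P$ and $\nu$ to $A_0\cup M\cup A_1$, and let $\eta$ be their total variation distance. Let $\nu'$ be obtained from $\nu$ by resampling the spins in $A_1$ from their $\nu$-conditional law given $\sigma_M$ alone.

Let $\nu''$ be obtained from $\nu$ in the same way, but using the $P$-conditional law. By Step 1, this second resampling preserves $P$, so $\|P-\nu''\|\le\eta$. The distance between $\nu'$ and $\nu''$ equals the distance between their marginals on $M\cup A_1$. Both marginals are within $\eta$ of that of $P$, so $\|\nu'-\nu''\|\le2\eta$. Altogether, $\|\nu-\nu'\|\le4\eta$.

The variables $X$ and $Y$ each have the same law under $\nu'$ as under $\nu$. By (8), Cauchy–Schwarz and Step 4,
$$\frac{a_0}2\le\int XY\,d(\nu-\nu')\le\Big(\int X^2Y^2\,d(\nu+\nu')\Big)^{1/2}(8\eta)^{1/2}\le C\sqrt\eta.$$
So $\eta$ is bounded below by a positive constant. ∎

### C.5. Proof of Proposition 9

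Let $\mu_i(\cdot\mid h)$ be the conditional law of $x_i$ under $\mu$, given the history $h=x_{<i}$. Define
$$r_i(h)=\mathrm{KL}\big(\pi_i(\cdot\mid h)\,\|\,\mu_i(\cdot\mid h)\big).$$
The chain rule gives $\mathrm{KL}(P\|\mu)=\sum_i\mathbb E_Pr_i$. Under $\mu$, a spin takes either value with probability at least $2\kappa:=1/(1+e^{4c})$, whichever other spins are pinned.

Fix a cell $i=(v,t)$ with $t\ge2$ and $v+2L+1\le n$. Let $b=(v+L+1,t-1)$, the first cell to the right that $i$ cannot see. For a history $h$ before $i$, let $h'$ be the same history with the decision at $b$ reversed.

Pin all of $h$ except $b$, and consider the path $(v,t),\dots,(v+L+1,t),b$. With probability at least $e^{-CL}$, its spins are all plus, its edges are open, and all other edges touching it are closed. Lemma 7 therefore gives $|\mu_i(1\mid h)-\mu_i(1\mid h')|\ge e^{-CL}$. Since $\pi_i$ is the same at $h$ and $h'$, Pinsker's inequality yields
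$$r_i(h)+r_i(h')\ge e^{-CL}. \tag{9}$$

The products $P(h)$ and $P(h')$ differ only in the factors indexed by
$$J=\{(u,t-1):v+L+1\le u\le v+2L+1\}.$$
We split the histories $h$ into two cases.

- **All of these factors of $P(h')$ are at least $\kappa$.** Then $P(h)\le\kappa^{-L-1}P(h')$. By (9), such histories have total probability at most $e^{CL}\,\mathbb E_Pr_i$.
- **The first factor below $\kappa$ is at $j\in J$.** Then $r_j(h'_{<j})\ge2\kappa^2$ and $P(h_{<j})\le\kappa^{-L-1}P(h'_{<j})$. The map $h_{<j}\mapsto h'_{<j}$ is injective, so such histories have total probability at most $e^{CL}\,\mathbb E_Pr_j$.

Adding the cases gives
$$1\le e^{CL}\Big(\mathbb E_Pr_i+\sum_{j\in J}\mathbb E_Pr_j\Big).$$
There are at least $nT/4$ admissible cells $i$, and each cell appears in at most $L+2$ of these inequalities. Summing them proves the proposition. ∎
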